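\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\optna}{\mathrm{opt}_{\mathrm{na}}}

\begin{document}

\title{The Number of Experiments for Causal Discovery\\ with Background Knowledge}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Experiments orient the causal edges that observational data leave undetermined. Eberhardt conjectured, and Hauser and B\"uhlmann proved, that $\lceil\log_2\omega\rceil$ multi-variable experiments are sufficient and in the worst case necessary to identify a causal graph in a Markov equivalence class whose largest undirected clique has size $\omega$. When some edge directions are known beforehand, however, the class is represented by a maximally oriented partially directed acyclic graph (MPDAG). Its undirected part need not be perfect, and no upper bound in terms of $\omega$ has been available. We show that every MPDAG requires between $\lceil\log_2\omega\rceil$ and $\lceil\log_2\omega\rceil+2$ experiments. The upper bound is achieved in polynomial time, and only the outcome of the first experiment is needed to plan the others. We then prove that the constant $2$ is optimal: for every power of two $\omega\ge16$, some MPDAG requires exactly $\log_2\omega+2$ experiments. Finally, if all experiments must be planned in advance, their number is unbounded even for $\omega=2$.
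\end{abstract}

\section{Introduction}
\label{sec:intro}

Causal directed acyclic graphs (DAGs) describe how a system responds to interventions. Observational data generally determine such a graph only up to its Markov equivalence class (MEC), which is represented by a completed partially directed acyclic graph (CPDAG) \citep{verma1990,andersson1997}. The remaining directions have to be found by experiments. Each experiment is costly, so a basic question is how many are needed.

Suppose that an experiment may randomize any set of variables, and let $\omega$ be the size of the largest undirected clique of the CPDAG. \citet{eberhardt2008} conjectured that $\lceil\log_2\omega\rceil$ experiments are sufficient and in the worst case necessary, and \citet{hauser2014} proved it. Eberhardt also asked for guarantees on other restricted hypothesis spaces, and pointed out two obstacles. An undirected five-cycle cannot be cut completely by one experiment. More seriously, there are graphs of Folkman type in which no experiment reduces the clique number. Neither obstacle occurs in a CPDAG, whose undirected part is chordal.

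An experimenter often knows more than the CPDAG, for instance from temporal information or from experts. A CPDAG together with some known edge directions is represented by a maximally oriented partially directed acyclic graph (MPDAG) \citep{meek1995,perkovic2017}. Figure~\ref{fig:five} shows that two known directions are enough to produce the five-cycle, and we will see that the Folkman obstacle occurs as well. This leaves the question of whether the undirected clique number of an MPDAG controls the number of experiments at all.

\begin{figure}[t]
\centering
\begin{tikzpicture}[every node/.style={circle,draw,inner sep=1pt,minimum size=15pt},>=stealth,thick]
\node (a) at (0,1.4) {$a$};
\node (b) at (-2.1,0) {$b$};
\node (c) at (-0.7,0) {$c$};
\node (d) at (0.7,0) {$d$};
\node (e) at (2.1,0) {$e$};
\draw (a)--(b); \draw (b)--(c); \draw (c)--(d); \draw (d)--(e); \draw (e)--(a);
\draw[->] (a)--(c); \draw[->] (a)--(d);
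\end{tikzpicture}
\caption{The MPDAG obtained from an undirected CPDAG and the knowledge $a\to c$, $a\to d$. Its undirected edges form a five-cycle. Here $\omega=2$, but two experiments are needed.}
\label{fig:five}
\end{figure}

We show that it does, and we determine the sharp form of the bound. Our algorithm does not use its first experiment to shrink cliques. It chooses that experiment to cut edges whose directions are \emph{already known}. Whatever the outcome, the edges that remain undirected form a graph of chromatic number at most $2\omega$.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:adaptive} gives the algorithm, Section~\ref{sec:tight} shows that its guarantee is tight, and Section~\ref{sec:nonadaptive} treats designs fixed in advance. All proofs are in Appendix~\ref{app:proofs}. The contributions are the following.
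\begin{itemize}
\item For every MPDAG, a polynomial-time algorithm identifies the true DAG with at most $\lceil\log_2\omega\rceil+2$ experiments, and every algorithm needs at least $\lceil\log_2\omega\rceil$ in the worst case.
\item For every $\omega\ge16$, some MPDAG requires at least $\lfloor\log_2\omega\rfloor+2$ experiments, even with full adaptivity. Hence the additive constant cannot be improved.
\item The undirected parts of MPDAGs are exactly the subtree overlap graphs. By known coloring results, non-adaptive designs on $n$ variables can then require $\Theta(\log\log\log n)$ experiments for fixed $\omega\ge2$.
\end{itemize}

\section{Related Works and Methods}
\label{sec:related}

\textbf{Experiment design.}
\citet{eberhardt2005} bounded the number of experiments in terms of the number of variables. The closest result to ours is that of \citet{hauser2014}, which covers CPDAGs and the interventional essential graphs obtained from them by experiments. Their design can be fixed in advance, so adaptivity does not improve the worst case in that setting. It uses the binary digits of a proper coloring as experiments, a construction due to \citet{cai1984}. \citet{hyttinen2013} applied such separating systems to experiment selection with background knowledge.

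These methods give two upper bounds for an MPDAG. One may ignore the background knowledge and pay for the clique number of the CPDAG, or one may color the undirected part of the MPDAG and pay for its chromatic number. Neither quantity is bounded by a function of $\omega$. Other work studies experiments of bounded size, instance-wise guarantees and limited adaptivity, starting from a CPDAG \citep{shanmugam2015,squires2020,choo2022,choo2023}.

\textbf{Structure of MPDAGs.}
\citet{meek1995} gave complete orientation rules for known edge directions, and \citet{fang2020} showed that non-ancestral knowledge can be expressed in the same form. We use the graphical characterization of MPDAGs by \citet{fang2022}, and the fact that their undirected components can be oriented independently \citep{zheng2024}.

\textbf{Coloring and on-line games.}
\citet{felsner1997} studied the on-line coloring of a partial order that grows by maximal elements. \citet{krawczyk2017} formalized \emph{game graphs}, which collect the plays of an on-line game in one graph, and used them to bound the chromatic number of subtree overlap graphs. Our lower bound uses the game graph of Felsner's game with deletions allowed. Large chromatic number does not give a lower bound against adaptive algorithms, so we need a different Ramsey-type property of this graph.

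\section{Preliminaries}
\label{sec:prelim}

Standard graph notions are collected in Appendix~\ref{app:terms}.

\subsection{Basic concepts}

Let $\cG$ be a partially directed graph on a node set $V$. We write $\cG_W$ for the subgraph induced by $W$, and $N[x]$ for the set consisting of $x$ and all nodes adjacent to it. The \emph{undirected part} $U(\cG)$ is obtained by deleting all directed edges. An \emph{undirected clique} is a clique of $U(\cG)$, and $\omega(\cG)$ is the largest size of an undirected clique. A \emph{B-component} is the node set of a connected component of $U(\cG)$. There may be directed edges inside a B-component.

An MEC consists of all DAGs with a given skeleton and given v-structures \citep{verma1990}. \emph{Background knowledge} is a set of directed edges contained in at least one member of the MEC. Consider the members that contain these edges. Their \emph{MPDAG} $\cG^*$ has their common skeleton, and an edge is directed in $\cG^*$ exactly when all of them agree on it. We denote the set of these DAGs by $[\cG^*]$. Equivalently, $[\cG^*]$ consists of the DAGs obtained by orienting the undirected edges of $\cG^*$ without creating a new v-structure.

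\subsection{Problem formulation and existing results}

We are given an MPDAG $\cG^*$, and the true DAG is an unknown member of $[\cG^*]$. An \emph{experiment} is a set $I\subseteq V$. Its \emph{outcome} is the true direction of every edge with exactly one endpoint in $I$. This is the usual large-sample model of perfect interventions under faithfulness and causal sufficiency \citep{hauser2012,hauser2014}. An outcome is additional background knowledge, so the DAGs consistent with it are again represented by an MPDAG. We say that $I$ \emph{splits} a set $W$ if both $W\cap I$ and $W\setminus I$ are non-empty.

A strategy chooses each experiment as a function of the earlier outcomes, and stops when only one DAG is consistent with them. Let $\opt(\cG^*)$ be the least $m$ such that some strategy stops within $m$ experiments for every true DAG in $[\cG^*]$. Let $\optna(\cG^*)$ be the same quantity when all experiments are chosen in advance. If $\cG^*$ is a CPDAG or an interventional essential graph, then
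\[
\opt(\cG^*)=\optna(\cG^*)=\lceil\log_2\omega(\cG^*)\rceil
\]
by \citet[Proposition 5 and Corollary 2]{hauser2014}. To treat general MPDAGs, we need the following properties.

\begin{lemma}[{\citealp[Theorem 1]{fang2022}}]
\label{lem:fang}
Every MPDAG $\cG^*$ satisfies the following.
\begin{enumerate}
\item[(i)] The B-components can be ordered so that every edge between two of them points from the earlier to the later one.
\item[(ii)] For every B-component $C$, the skeleton of $\cG^*_C$ is chordal.
\item[(iii)] If a node outside a B-component $C$ is a parent of some node of $C$, then it is a parent of all nodes of $C$.
\item[(iv)] If $x\to y$ with $x,y$ in the same B-component $C$, then every parent of $x$ is a parent of $y$, and $N[y]\cap C\subseteq N[x]$.
\end{enumerate}
\end{lemma}

\section{Adaptive experiment design with background knowledge}
\label{sec:adaptive}

Fix a topological order $\sigma$ of an arbitrary DAG in $[\cG^*]$. This DAG serves only as a reference and need not be the true one. If a node $x$ has a parent in $\cG^*$ within its own B-component, let $\ell(x)$ be the last such parent in $\sigma$. Otherwise $\ell(x)$ is undefined. The edges $\ell(x)\to x$ form a forest, so one experiment can cut all of them. Algorithm~\ref{alg:main} begins with this experiment.

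\begin{algorithm}[t]
\caption{Identifying the true DAG in $[\cG^*]$ in two batches.}
\label{alg:main}
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\small
\Input{An MPDAG $\cG^*$.}
\Output{The true DAG.}
Find a DAG in $[\cG^*]$, a topological order $\sigma$ of it, and the map $\ell$\;
Set $I=\emptyset$. Scan the nodes along $\sigma$, adding $x$ to $I$ if $\ell(x)$ is defined and $\ell(x)\notin I$\;
Perform experiment $I$, and let $\cG'$ be the updated MPDAG\;
\ForEach{B-component $W$ of $\cG'$}{
Let $L=\{\ell(x): x\in W,\ \ell(x)\text{ is defined}\}$\;
Let $W_1$ be the nodes of $W$ that precede some node of $L$ in $\sigma$, and let $W_2=W\setminus W_1$\;
Color $U(\cG^*_{W_2})$ greedily along $\sigma$ with colors $0,1,2,\dots$\;
Partition $W_1$ into the least number of chains of the relation $\to$ of $\cG^*$, and give each chain the next color not yet used in $W$\;
}
For each binary digit needed to write the largest color, perform the experiment consisting of the nodes whose color has a $1$ in that digit\;
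\Return $\cG'$ with its undirected edges oriented by the outcomes\;
\end{algorithm}

A B-component $W$ of $\cG'$ lies on one side of $I$, so the nodes of $L$ lie outside $W$. By Lemma~\ref{lem:fang}(iii), each of them is adjacent to all of $W$. This forces $W_1$ to be a clique, while $W_2$ contains no directed edge of $\cG^*$. Each of the two parts can then be colored with $\omega(\cG^*)$ colors.

\begin{theorem}
\label{thm:upper}
For every MPDAG $\cG^*$ and every true DAG in $[\cG^*]$, Algorithm~\ref{alg:main} runs in polynomial time and returns the true DAG after at most $\lceil\log_2\omega(\cG^*)\rceil+2$ experiments.
\end{theorem}

The next theorem shows that this guarantee is within two experiments of the optimum on every input.

\begin{theorem}
\label{thm:lower}
Every MPDAG $\cG^*$ satisfies $\opt(\cG^*)\ge\lceil\log_2\omega(\cG^*)\rceil$.
\end{theorem}

\begin{example}
In Figure~\ref{fig:five} we have $\ell(c)=\ell(d)=a$, so the first experiment is $\{c,d\}$. It orients $b-c$ and $d-e$. The edges that can remain undirected are $a-b$, $a-e$ and $c-d$. They form a forest, and one more experiment orients them.
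\end{example}

Both theorems cover knowledge of the form ``$x$ is not a cause of $y$'', because an MPDAG represents it exactly \citep{fang2020}. Theorem~\ref{thm:upper} also applies to any other restriction of an MEC, such as ``$x$ is a cause of $y$''. One takes as background knowledge the directions shared by all DAGs that satisfy the restriction.

\section{Optimality of the additive constant}
\label{sec:tight}

We first construct MPDAGs that need one extra experiment. We then construct an MPDAG in which a copy of one of them can survive any first experiment.

\subsection{MPDAGs that need one extra experiment}

\begin{definition}
A finite partially directed graph is \emph{nested} if its skeleton is chordal, its relation $\to$ is a strict partial order, and $x\to y$ implies $N[y]\subseteq N[x]$.
\end{definition}

Induced subgraphs of nested graphs are nested, and every B-component of an MPDAG induces a nested graph by Lemma~\ref{lem:fang}. Conversely, every nested graph is an MPDAG (Lemma~\ref{lem:nested}). The next definition describes sets that an adversary can keep unresolved while revealing all other directions.

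\begin{definition}
\label{def:isolable}
A finite node set $W$ of a partially directed graph $\cH$ is \emph{isolable} if there is a set $Z$, disjoint from $W$, such that:
\begin{enumerate}
\item[(I1)] both $Z$ and $Z\cup W$ are ancestral, that is, closed under taking parents;
\item[(I2)] $Z$ is a clique, and every node of $Z$ is adjacent to every node of $W$;
\item[(I3)] for each connected component $Y$ of the skeleton with $Z\cup W$ deleted, the nodes of $Z\cup W$ that have a neighbor in $Y$ form a clique.
\end{enumerate}
\end{definition}

\begin{lemma}
\label{lem:adversary}
Let $\cH$ be a nested graph with at least one undirected edge. Suppose that for every experiment $I$ there is an isolable set $W$, not split by $I$, with $\opt(\cH_W)\ge m$. Then $\opt(\cH)\ge m+1$.
\end{lemma}

For $r\in\{1,2\}$ and an integer $k\ge r-1$, define the graph $\cF(r,k)$ as follows. It has a node $a$, an undirected clique $Q$ of size $(r-1)k+2$, and the edges $a\to c$ for all $c\in Q$. For each $r$-element set $R\subseteq Q$, it has a further undirected clique $B_R$ of size $2^k-r$, joined by undirected edges to all of $R\cup\{a\}$. There are no other edges. The graph is nested: the neighbors of each node of $B_R$ form a clique, $Q\cup\{a\}$ is a clique, and $a$ is adjacent to all other nodes. Figure~\ref{fig:five} shows $\cF(1,1)$.

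\begin{lemma}
\label{lem:gadget}
For $r\in\{1,2\}$ and $k\ge r-1$, we have $\opt(\cF(r,k))\ge k+1$.
\end{lemma}

For $k\ge1$ we have $\omega(\cF(1,k))=2^k$. Thus the formula of \citet{hauser2014} already fails on these graphs.

\subsection{MPDAGs that need two extra experiments}

The following Ramsey-type statement is the main step of the lower bound.

\begin{lemma}
\label{lem:ramsey}
For every $k\ge4$ there is a nested graph $\cH$ with $\omega(\cH)=2^k$ that has the following property. For every experiment $I$, some isolable set not split by $I$ induces a copy of $\cF(1,k)$ or $\cF(2,k)$.
\end{lemma}

Lemmas~\ref{lem:adversary}, \ref{lem:gadget} and \ref{lem:ramsey} together give the next theorem.

\begin{theorem}
\label{thm:tight}
For every integer $\omega\ge16$ there is an MPDAG $\cG^*$ with $\omega(\cG^*)=\omega$ and $\opt(\cG^*)\ge\lfloor\log_2\omega\rfloor+2$.
\end{theorem}

Combining it with Theorem~\ref{thm:upper}, we obtain the sharp form of Eberhardt's bound under background knowledge.

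\begin{corollary}
Let $\omega\ge16$. The maximum of $\opt(\cG^*)$ over all MPDAGs with $\omega(\cG^*)=\omega$ is $\lfloor\log_2\omega\rfloor+2$ or $\lceil\log_2\omega\rceil+2$. If $\omega$ is a power of two, it is exactly $\log_2\omega+2$.
\end{corollary}

\section{Non-adaptive experiment design with background knowledge}
\label{sec:nonadaptive}

Algorithm~\ref{alg:main} waits for one outcome before it plans the remaining experiments. We now show that this is unavoidable. A \emph{subtree overlap graph} has distinct subtrees of a tree as its nodes, two of them being adjacent when they intersect and neither contains the other.

\begin{theorem}
\label{thm:overlap}
A graph is the undirected part of an MPDAG if and only if it is a subtree overlap graph. Moreover, every MPDAG satisfies $\optna(\cG^*)=\lceil\log_2\chi(U(\cG^*))\rceil$, where $\chi$ is the chromatic number.
\end{theorem}

The graph-theoretic step behind the first statement is essentially the description of subtree overlap graphs due to \citet{gavril2000} and \citet{enright2007}. The point here is that it matches the conditions of Lemma~\ref{lem:fang}. The coloring bounds of \citet{krawczyk2017} therefore transfer to experiment design.

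\begin{corollary}
\label{cor:nonadaptive}
Fix $\omega\ge2$, and consider MPDAGs $\cG^*$ with $\omega(\cG^*)=\omega$.
\begin{enumerate}
\item[(i)] On $n$ nodes, $\optna(\cG^*)=O(\log\log\log n)$, and this order is attained by arbitrarily large MPDAGs. The constants depend on $\omega$.
\item[(ii)] For every $m$ there is such an MPDAG in which any $m$ experiments chosen in advance can leave an undirected clique of size $\omega$.
\end{enumerate}
\end{corollary}

Part (ii) is the Folkman obstacle of \citet{eberhardt2008}. Part (i) shows that the ratio $\optna/\opt$, which equals one without background knowledge, is unbounded with it.

\section{Discussion}

Background knowledge destroys the chordal structure behind the $\lceil\log_2\omega\rceil$ bound. We have shown that the bound nevertheless survives with two extra experiments, that both can be necessary, and that one round of adaptivity is necessary and sufficient for a bound in terms of $\omega$.

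Some finer questions remain. We do not determine the exact maximum of $\opt$ for $2\le\omega<16$, nor which of the two consecutive values it takes when $\omega\ge16$ is not a power of two. The graphs in Theorem~\ref{thm:tight} come from a compactness argument, which gives no bound on their size. It would also be useful to have versions of Theorem~\ref{thm:upper} for experiments of bounded size.

\appendix

\section{Graph terminologies and definitions}
\label{app:terms}

In a partially directed graph, two distinct nodes are joined by at most one edge, which is directed ($x\to y$) or undirected ($x-y$). Joined nodes are \emph{adjacent}, or \emph{neighbors}. If $x\to y$, then $x$ is a \emph{parent} of $y$. The \emph{skeleton} is obtained by making all edges undirected. A \emph{clique} is a possibly empty set of pairwise adjacent nodes, whatever the types of the edges. A \emph{v-structure} is a triple $x\to y\leftarrow z$ with $x$ and $z$ distinct and non-adjacent. An undirected graph is \emph{chordal} if it has no induced cycle of length at least four.

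In a partial order, a \emph{chain} is a set of pairwise comparable elements and an \emph{antichain} is a set of pairwise incomparable elements. The \emph{width} is the largest size of an antichain, and the empty order has width zero. A \emph{down-set} is a set that contains every element below any of its members.

\section{Proofs}
\label{app:proofs}

\subsection{Existing results and lemmas}

We use three classical facts.
\begin{enumerate}
\item[(F1)] A finite partial order of width $w$ can be partitioned into $w$ chains \citep{dilworth1950}. Such a partition can be found by bipartite matching.
\item[(F2)] Number the nodes of a chordal graph one at a time, always taking an unnumbered node with the most numbered neighbors and breaking ties arbitrarily. Then the earlier neighbors of each node form a clique \citep{tarjan1984}.
\item[(F3)] The intersection graph of finitely many subtrees of a tree is chordal. Conversely, the maximal cliques of a chordal graph can be arranged in a tree so that those containing any given node form a subtree \citep{gavril1974}.
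\end{enumerate}

For a nested graph $\cH$, let $[\cH]$ be the set of DAGs without v-structures that are obtained by orienting its undirected edges. Lemma~\ref{lem:nested} shows that this agrees with the notation for MPDAGs.

\begin{lemma}
\label{lem:start}
Let $K$ be an ancestral clique of a nested graph $\cH$. Some DAG in $[\cH]$ has no edge pointing into $K$ from outside $K$.
\end{lemma}
\begin{proof}
Number the nodes of $K$ first, in an order compatible with $\to$. This obeys the rule in (F2), since each of them is adjacent to all nodes numbered before it. Afterwards, among the unnumbered nodes with the most numbered neighbors, always take a node $y$ that is minimal for $\to$. It has no unnumbered parent $x$, because $N[y]\subseteq N[x]$ would give $x$ at least as many numbered neighbors. Since $K$ is ancestral, the whole numbering is compatible with $\to$. Orient each edge from its earlier to its later endpoint. By (F2), this creates no v-structure.
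\end{proof}

\begin{lemma}
\label{lem:isolate}
Let $W$ be isolable in a nested graph $\cH$. There is an orientation $O$ of all edges with an endpoint outside $W$ such that $O\cup\cG\in[\cH]$ for every $\cG\in[\cH_W]$.
\end{lemma}
\begin{proof}
Let $Z$ be as in Definition~\ref{def:isolable}. Orient the edges in $Z$ along a linear order compatible with $\to$, and orient all edges between $Z$ and $W$ towards $W$.

Let $Y$ be a component as in (I3), and let $K$ be the clique of its neighbors in $Z\cup W$. Since $Z\cup W$ is ancestral, $K$ is ancestral in $\cH_{K\cup Y}$. Apply Lemma~\ref{lem:start} to this subgraph, and use the resulting directions for all edges with an endpoint in $Y$. Doing so for each $Y$ completes the definition of $O$.

Let $\cG\in[\cH_W]$. By (I1), $O\cup\cG$ contains all directed edges of $\cH$. It is acyclic on $Z$, on $W$ and on each $Y$, and every other edge goes from $Z$ to $W$ or from $Z\cup W$ to some $Y$. Hence it is acyclic. The parents of a node of $Z$ lie in $Z$. The parents of a node of $W$ are $Z$ together with its parents in $\cG$, and they form a clique by (I2). The parents of a node of $Y$ form a clique by construction. So there is no v-structure.
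\end{proof}

\begin{lemma}
\label{lem:nested}
Let $\cH$ be nested. Every undirected clique of $\cH$ is isolable. Moreover, $\cH$ is an MPDAG and represents $[\cH]$.
\end{lemma}
\begin{proof}
Let $W$ be an undirected clique and let $Z$ be the set of all parents of its nodes. Then $Z\cap W=\emptyset$, and (I1) holds by transitivity. If $z\to w$ with $w\in W$, then $W\subseteq N[w]\subseteq N[z]$. Thus all of $Z$ is adjacent to all of $W$, and consequently $Z\subseteq N[w]\subseteq N[z]$ as well. So $Z\cup W$ is a clique, which gives (I2) and (I3).

By Lemma~\ref{lem:start} with $K=\emptyset$, the set $[\cH]$ is non-empty. The DAGs with the skeleton of $\cH$ and no v-structures form an MEC, and $[\cH]$ consists of its members that contain the directed edges of $\cH$. Each undirected edge is an undirected clique, so by Lemma~\ref{lem:isolate} it takes both directions in $[\cH]$. Hence $\cH$ is the MPDAG of this set.
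\end{proof}

\begin{lemma}
\label{lem:clique}
Let $W$ be an undirected clique of an MPDAG $\cG^*$. There is an orientation of all edges with an endpoint outside $W$ that, together with any acyclic orientation of $W$, forms a DAG in $[\cG^*]$.
\end{lemma}
\begin{proof}
Orienting each B-component $C$ by an arbitrary member of $[\cG^*_C]$ gives a member of $[\cG^*]$ \citep[Theorem 8]{zheng2024}. Indeed, Lemma~\ref{lem:fang}(i) excludes directed cycles, and Lemma~\ref{lem:fang}(iii) excludes v-structures with one edge inside a B-component and one edge entering it. Fix such orientations for the B-components that do not contain $W$. To the one that does, apply Lemmas~\ref{lem:nested} and~\ref{lem:isolate}.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:upper}}

\begin{proof}
Write $\omega=\omega(\cG^*)$. The reference DAG has the same v-structures as $\cG^*$, and by Lemma~\ref{lem:fang}(iv) none of them lies inside a B-component of $\cG^*$. This gives the following property.
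\begin{quote}
$(\ast)$ If $C$ is a B-component of $\cG^*$ and $x\in C$, then the neighbors of $x$ in $C$ that precede $x$ in $\sigma$ form a clique.
\end{quote}
Since $\ell(x)$ precedes $x$, the first experiment $I$ contains exactly one of $x$ and $\ell(x)$ whenever $\ell(x)$ is defined.

Fix any outcome, and let $W$ be a B-component of $\cG'$. Every undirected edge of $\cG'$ is undirected in $\cG^*$, so $W$ lies in a B-component $C$ of $\cG^*$, and $L\subseteq C$. No undirected edge of $\cG'$ is cut by $I$, so $I$ does not split $W$. Hence $L\cap W=\emptyset$. Each node of $L$ is a parent of some node of $W$ in $\cG^*$, and therefore in $\cG'$. By Lemma~\ref{lem:fang}(iii) applied to $\cG'$, each node of $L$ is adjacent to all of $W$.

\emph{The set $W_1$ receives at most $\omega$ colors.} We may assume $L\neq\emptyset$. Let $z$ be the last node of $L$ in $\sigma$. All nodes of $W_1$ are neighbors of $z$ in $C$ that precede $z$, so $W_1$ is a clique by $(\ast)$. The relation $\to$ of $\cG^*$ partially orders $W_1$ by Lemma~\ref{lem:fang}(iv). Its antichains are undirected cliques of $\cG^*$, so its width is at most $\omega$. Now apply (F1).

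\emph{The set $W_2$ receives at most $\omega$ colors.} Suppose that $y\to x$ in $\cG^*$ with $x,y\in W$. Then $\ell(x)$ is defined, and it differs from $y$ because it is not in $W$. By the choice of $\ell(x)$, the node $y$ precedes $\ell(x)$, so $y\in W_1$. Thus $\cG^*_{W_2}$ has no directed edge. By $(\ast)$, a node of $W_2$ and its earlier neighbors in $W_2$ form an undirected clique of $\cG^*$. The node therefore has at most $\omega-1$ earlier neighbors in $W_2$, and greedy coloring uses at most $\omega$ colors.

All colors thus lie in $\{0,\dots,2\omega-1\}$. Two nodes of $W$ with the same color are either non-adjacent or joined by a directed edge of $\cG^*$. So the endpoints of each undirected edge of $\cG'$ have different colors, and some experiment of the second batch cuts this edge. The total number of experiments is at most $1+\lceil\log_2(2\omega)\rceil=\lceil\log_2\omega\rceil+2$.

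The reference DAG and the MPDAG $\cG'$ can be computed in polynomial time \citep{dor1992,meek1995}. So can the chain partitions, by (F1), and the remaining steps are elementary.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:lower}}

\begin{proof}
Let $W_0$ be a largest undirected clique. An adversary fixes all directions outside $W_0$ as in Lemma~\ref{lem:clique}, after which every linear order of $W_0$ gives a DAG in $[\cG^*]$. When the $j$-th experiment $I$ is chosen, let $W_j$ be the larger of $W_{j-1}\cap I$ and $W_{j-1}\setminus I$. The adversary places the nodes of $W_{j-1}\setminus W_j$ in a fixed order before those of $W_j$. This determines the outcome, and all orders of $W_j$ remain consistent with the outcomes so far. Since $|W_j|\ge|W_0|/2^j$, a strategy cannot stop while $2^j<|W_0|$.
\end{proof}

\subsection{Proof for Lemma~\ref{lem:adversary}}

\begin{proof}
Take an optimal strategy for $\cH$. Since $\cH$ has an undirected edge, the strategy has a first experiment $I$. Let $W$ be given by the hypothesis, and let $O$ be given by Lemma~\ref{lem:isolate}. For $\cG\in[\cH_W]$, the outcome of an experiment $J$ on $O\cup\cG$ is determined by $O$ and by the outcome of $J\cap W$ on $\cG$. We can therefore identify $\cG$ by simulating the strategy on $O\cup\cG$. The first experiment cuts no edge inside $W$, so the simulation need not perform it. Hence $m\le\opt(\cH_W)\le\opt(\cH)-1$.
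\end{proof}

\subsection{Proof for Lemma~\ref{lem:gadget}}

\begin{proof}
Fix $r$ and use induction on $k$. In the base cases $(r,k)=(1,0)$ and $(2,1)$, the undirected clique $Q$ has size $2$ and $3$ respectively, and Theorem~\ref{thm:lower} gives the claim.

Let $k\ge r$ and let $I$ be any experiment. By Lemma~\ref{lem:adversary}, it is enough to find an isolable set $W$, not split by $I$, whose induced subgraph needs at least $k$ experiments. If an undirected clique with more than $2^{k-1}$ nodes is not split, we take that clique and use Lemma~\ref{lem:nested} and Theorem~\ref{thm:lower}. Assume that there is no such clique.

Let $S$ be whichever of $I$ and its complement contains $a$. Each $R\cup B_R$ is an undirected clique of size $2^k$, so it has exactly $2^{k-1}$ nodes in $S$. If some $R$ were disjoint from $S$, then $\{a\}\cup(B_R\cap S)$ would be an unsplit undirected clique of size $2^{k-1}+1$. Hence $|Q\setminus S|\le r-1$, and we can choose $Q'\subseteq Q\cap S$ of size $(r-1)(k-1)+2$. For each $r$-element set $R\subseteq Q'$ we have $|B_R\cap S|=2^{k-1}-r$. Thus the subset
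\[
W=\{a\}\cup Q'\cup\bigcup_{R\subseteq Q'}(B_R\cap S)
\]
of $S$ induces $\cF(r,k-1)$, which needs at least $k$ experiments by induction.

It remains to check that $W$ is isolable with $Z=\emptyset$. Condition (I1) holds because $a$ is the only parent in the graph, and (I2) is trivial. For $R\subseteq Q'$, the set $B_R\setminus S$ is empty or is a component of the skeleton with $W$ deleted, and its neighbors lie in the clique $\{a\}\cup R\cup B_R$. Every other node outside $W$ has all its neighbors in $W$ inside the clique $\{a\}\cup Q'$. This proves (I3).
\end{proof}

\subsection{Proof for Lemma~\ref{lem:ramsey}}

Throughout this subsection, $k\ge4$ and $\omega=2^k$. We prove the statement for an infinite graph $\Gamma$ and then pass to a finite subgraph.

Consider the following process. Its state, called the \emph{board}, is a finite partial order $P$, initially empty. There are two kinds of moves.
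\begin{itemize}
\item \emph{Remove} a maximal element of $P$.
\item \emph{Insert} a new element \emph{over} a down-set $D$ of $P$. The new element is above all of $D$ and incomparable with all of $P\setminus D$. This move is legal if $P\setminus D$ has width at most $\omega-1$.
\end{itemize}
Every board has width at most $\omega$. A \emph{position} is a finite sequence of legal moves, and $P(p)$ is the board at position $p$. The positions form a rooted tree. Each position that ends with an insertion creates its own element, distinct from all other elements in the tree.

The nodes of $\Gamma$ are all these elements. Two elements are adjacent if some board contains both. Their order relation is then the same on all such boards. We put $x\to y$ if $x<y$, and we put $x-y$ if they are incomparable. Let $T_x$ be the set of positions whose board contains $x$. It is a connected subtree whose top is the position that creates $x$.

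\begin{lemma}
\label{lem:gamma}
If $x\to y$ in $\Gamma$, then $T_y\subseteq T_x$. Every finite induced subgraph of $\Gamma$ is nested and has no undirected clique with more than $\omega$ nodes.
\end{lemma}
\begin{proof}
If $x\to y$, then $x$ is present when $y$ is created, and it cannot be removed while $y$ is present. So $T_y\subseteq T_x$, which gives $N[y]\subseteq N[x]$. If $x\to y\to z$, then all three lie on one board, and so $x\to z$.

If two elements are adjacent, then they are created on one branch of the tree, and the older is present when the younger is created. In any finite set of elements, take one created at the greatest depth. All its neighbors in the set lie on the board at its creation, and hence form a clique. So there is no induced cycle of length at least four. The same argument shows that a finite undirected clique is an antichain of a single board.
\end{proof}

We say that a position $q$ \emph{extends} $p$ if $q$ equals $p$ or is a descendant of $p$, and $P(p)\subseteq P(q)$. This relation is transitive. If $q$ extends $p$, then every down-set of $P(p)$ is a down-set of $P(q)$. The next lemma describes how isolable copies of $\cF(r,k)$ arise.

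\begin{lemma}
\label{lem:copy}
Let $r\in\{1,2\}$. Suppose that the board at a position $p^*$ is a disjoint union $Z\cup\{a\}\cup Q$, where $Z$ is a down-set and $Q$ is an antichain of $(r-1)k+2$ elements, each above all of $Z\cup\{a\}$. For each $r$-element set $R\subseteq Q$, let $p_R$ be a position obtained from $p^*$ by removing the elements of $Q\setminus R$. Suppose that some extension of $p_R$ has board $P(p_R)\cup B_R$, where $B_R$ consists of $\omega-r$ new elements and every element below one of them lies in $Z$. Then $W=\{a\}\cup Q\cup\bigcup_R B_R$ induces $\cF(r,k)$ and is isolable in $\Gamma$.
\end{lemma}
\begin{proof}
The positions $p_R$ are distinct and have equal depth, so their sets of descendants are disjoint. The elements of $B_R$ appear only at descendants of $p_R$. Hence they are not adjacent to $Q\setminus R$, nor to $B_{R'}$ for $R'\ne R$. They share a board with each other and with $R\cup\{a\}$, and each is incomparable with all the others and with $R\cup\{a\}$. So $W$ induces $\cF(r,k)$.

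By Lemma~\ref{lem:gamma}, the parents of an element lie on every board that contains it. This gives (I1). Every element of $W$ lies on a board that contains $Z$, which gives (I2).

For (I3), let $Y$ be a component of the skeleton of $\Gamma$ with $Z\cup W$ deleted. The set $T_Y=\bigcup_{y\in Y}T_y$ is connected in the tree. It contains no $p_R$, because $P(p_R)\subseteq Z\cup W$. So either $T_Y$ consists of descendants of a single $p_R$, or it contains no descendant of any $p_R$. In the first case, the neighbors of $Y$ in $Z\cup W$ lie in $Z\cup\{a\}\cup R\cup B_R$. In the second case, they lie in $Z\cup\{a\}\cup Q$. Both sets are boards, and hence cliques.
\end{proof}

\begin{lemma}
\label{lem:infinite}
For every coloring of the nodes of $\Gamma$ with colors $0$ and $1$, some monochromatic isolable set induces $\cF(1,k)$ or $\cF(2,k)$.
\end{lemma}
\begin{proof}
A \emph{request} is a pair $(p,D)$ such that inserting over $D$ is legal at $p$. Its \emph{width} is the width of $P(p)\setminus D$. A color $\gamma$ is \emph{available} for $(p,D)$ if, at some extension $q$ of $p$, inserting over $D$ is legal and creates an element of color $\gamma$. Taking $q=p$ shows that at least one color is available.

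If $\gamma$ is available, we can \emph{carry out the request in color $\gamma$} as follows. We move to $q$, insert the element $x$ over $D$, and then remove the elements of $P(q)\setminus P(p)$ from youngest to oldest. These removals are legal because none of these elements is below $x$ or below an element of $P(p)$. We reach an extension of $p$ whose board is $P(p)$ with one new element over $D$, and this element has color $\gamma$.

Call $(p,D)$ \emph{rigid with color $\gamma$} if $\gamma$ is its only available color. In that case, every legal insertion over $D$, at every extension of $p$, creates an element of color $\gamma$. Let $s$ be the least width of a rigid request, with $s=\omega$ if there is none. Every request of width less than $s$ can be carried out in either color. In each case below, we build a monochromatic instance of Lemma~\ref{lem:copy}.

\medskip
\noindent\textbf{Case 1: $s\ge2$.}
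If $s<\omega$, let $(p,D)$ be a rigid request of width $s$, and let $\gamma$ be its color. If $s=\omega$, let $p$ be the root, $D=\emptyset$ and $\gamma=0$. Put $Z=P(p)$.

Starting from $p$, carry out three requests in color $\gamma$: an element $a$ over $Z$, and then elements $c_1$ and $c_2$, each over $Z\cup\{a\}$. Their widths are $0$, $0$ and $1$. Let $p^*$ be the resulting position and let $Q=\{c_1,c_2\}$.

For each $R=\{c_i\}$, start from $p_R$ and carry out $s-1$ requests over $Z$ in color $\gamma$. Since $\{a,c_i\}$ is a chain, their widths are $1,\dots,s-1$. Now the part of the board outside $Z$ has width $s$ and lies above all of $Z$. Since $Z\setminus D$ has width at most $s$, the part outside $D$ has width $s$. Each insertion over $D$ raises this width by one, so we can insert $\omega-s$ further elements over $D$. All these positions extend $p$, so the further elements have color $\gamma$ by rigidity. The $\omega-1$ new elements on the board form $B_R$, and Lemma~\ref{lem:copy} applies with $r=1$.

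\medskip
\noindent\textbf{Case 2: $s\le1$.}
Exchanging the colors if necessary, let $(p,D_1)$ be a rigid request with color $1$ such that $P(p)\setminus D_1$ is a chain. Starting from $p$, try to carry out three requests in color $1$: an element $a$ over $P(p)$, and then elements $c_1$ and $c_2$, each over $P(p)\cup\{a\}$.

Suppose that all three succeed. Let $p^*$ be the resulting position, $Z=P(p)$ and $Q=\{c_1,c_2\}$. For $R=\{c_i\}$, the set $P(p_R)\setminus D_1$ is a chain. So we can insert $\omega-1$ elements over $D_1$, and they have color $1$ by rigidity. Lemma~\ref{lem:copy} applies with $r=1$.

Otherwise, let $(p',D_0)$ be the first of the three requests for which color $1$ is not available. It is rigid with color $0$. The position $p'$ extends $p$, and $D_1\subseteq P(p)\subseteq D_0$. The board $P(p')$ is $P(p)$ together with at most two elements, each above all older ones. Hence $P(p')\setminus D_1$ is a chain. Both rigid requests are now in force:
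\begin{quote}
$(\ast\ast)$ At every extension of $p'$ and for each $\gamma\in\{0,1\}$, a legal insertion over $D_\gamma$ creates an element of color $\gamma$.
\end{quote}

At $p'$, insert an element $u$ over the whole board, and let $\tau$ be its color. The part of the board outside $D_1$ is still a chain, so we can next insert an element $v$ over $D_{1-\tau}$. It has color $1-\tau$ by $(\ast\ast)$. Let $P''$ be the resulting board. Both $u$ and $v$ are maximal in $P''$, and $P''\setminus D_1$ has width at most $2$.

Insert $2k+3$ elements, each over $P''$. This is legal because $2k+3\le2^k$ for $k\ge4$. Some $k+2$ of them share a color $\gamma$. Let $Q$ be the set of these $k+2$ elements, remove the other $k+1$, and call the resulting position $p^*$. From now on let $a$ denote whichever of $u$ and $v$ has color $\gamma$, and put $Z=P''\setminus\{a\}$. Then $Z$ is a down-set and $D_\gamma\subseteq P(p')\subseteq Z$.

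Let $R\subseteq Q$ be a pair. At $p_R$, the part of the board outside $D_\gamma$ is contained in $(P''\setminus D_1)\cup R$. This set has width $2$, because $R$ lies above all of $P''$. So we can insert $\omega-2$ elements over $D_\gamma$. They have color $\gamma$ by $(\ast\ast)$, and we take them as $B_R$. Lemma~\ref{lem:copy} applies with $r=2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ramsey}]
Let $\mathcal{W}$ be the family of isolable sets of $\Gamma$ that induce $\cF(1,k)$ or $\cF(2,k)$. The space of $2$-colorings of $\Gamma$ is compact in the product topology. Each $W\in\mathcal{W}$ is finite, so the colorings that are constant on $W$ form an open set. These open sets cover the space by Lemma~\ref{lem:infinite}. Hence there are $W_1,\dots,W_t\in\mathcal{W}$ such that every coloring is constant on one of them.

Let $\cH$ be the subgraph of $\Gamma$ induced by $W_1\cup\dots\cup W_t$. By Lemma~\ref{lem:gamma}, it is nested and $\omega(\cH)\le2^k$. Equality holds because it contains an undirected clique $R\cup B_R$. Each $W_i$ remains isolable in $\cH$: we intersect its set $Z$ with the nodes of $\cH$, and each component in (I3) for $\cH$ lies inside a component for $\Gamma$. Finally, an experiment on $\cH$ is a $2$-coloring of its nodes. Extending this coloring to $\Gamma$ shows that some $W_i$ is not split.
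\end{proof}

\subsection{Proof for Theorem~\ref{thm:tight}}

\begin{proof}
Let $k=\lfloor\log_2\omega\rfloor\ge4$. Let $\cG^*$ be the disjoint union of the graph from Lemma~\ref{lem:ramsey} and an undirected clique of size $\omega$. It is nested, hence an MPDAG, and $\omega(\cG^*)=\omega$. Adding a disjoint clique keeps isolable sets isolable. By Lemmas~\ref{lem:ramsey} and~\ref{lem:gadget}, the hypothesis of Lemma~\ref{lem:adversary} holds with $m=k+1$. Thus $\opt(\cG^*)\ge k+2$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:overlap}}

\begin{proof}
Let $(T_x)_{x\in V}$ be distinct subtrees of a tree. Join $x$ and $y$ when their subtrees intersect, and direct the edge as $x\to y$ when $T_y\subsetneq T_x$. This graph is nested by (F3), so it is an MPDAG by Lemma~\ref{lem:nested}. Its undirected part is the overlap graph of the subtrees.

Conversely, let $\cG^*$ be an MPDAG. Deleting the edges between different B-components gives a nested graph $\cH$ with $U(\cH)=U(\cG^*)$. Arrange the maximal cliques of $\cH$ in a tree as in (F3), and let $T_x$ be the subtree of those containing $x$. Two subtrees intersect exactly when their nodes are adjacent. If $x\to y$, then a maximal clique containing $y$ lies in $N[y]\subseteq N[x]$ and so contains $x$. Hence $T_y\subseteq T_x$.

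For each $y$, attach a new leaf $\lambda_y$ to some vertex of $T_y$, and put
\[
T'_x=T_x\cup\{\lambda_x\}\cup\{\lambda_y:x\to y\}.
\]
Whenever $T'_x$ contains a new leaf, it contains the vertex to which that leaf is attached. So the $T'_x$ are subtrees, and the same pairs intersect as before. By transitivity, and by looking at $\lambda_y$, we have $T'_y\subseteq T'_x$ if and only if $x=y$ or $x\to y$. Thus the $T'_x$ are distinct and their overlap graph is $U(\cH)$.

For the last statement, a list of $m$ experiments is the same as a coloring of $V$ by $\{0,1\}^m$. If this coloring is proper on $U(\cG^*)$, every undirected edge is cut by some experiment, and the DAG is identified. Otherwise some undirected edge is never cut. By Lemma~\ref{lem:clique}, two DAGs in $[\cG^*]$ differ only on that edge, and they give the same outcomes.
\end{proof}

\subsection{Proof for Corollary~\ref{cor:nonadaptive}}

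\begin{proof}
Fix $\omega\ge2$. By \citet[Theorem 1.2]{krawczyk2017}, every subtree overlap graph with $n$ nodes and clique number $\omega$ has $\chi=O((\log\log n)^{\binom{\omega}{2}})$, and there are arbitrarily large such graphs with $\chi=\Theta((\log\log n)^{\omega-1})$. Part (i) now follows from Theorem~\ref{thm:overlap}.

The same authors show, in the paragraph after their Theorem 1.4, that some subtree overlap graphs with clique number $\omega$ need $\Theta(\log\log n)$ colors to avoid a monochromatic clique of size $\omega$. Take one that needs more than $2^m$ colors, and realize it as $U(\cG^*)$ by Theorem~\ref{thm:overlap}. For any $m$ experiments, some undirected clique $W$ of size $\omega$ is split by none of them. The DAGs given by Lemma~\ref{lem:clique} for $W$ all produce the same outcomes, and after these outcomes $W$ is still an undirected clique. This proves (ii).
\end{proof}

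\end{document}
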